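# How Many Trend Terms Can a Large Vector Auto Regression Carry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seasonality, cycles and growth are often handled by adding $R$ known functions of time to every equation of a vector auto regression. This can bias least squares by order $R/T$, which exceeds the sampling error once $R\gg\sqrt T$. We determine, up to logarithmic factors, when the bias can be removed. Consider a Gaussian model with $J$ series, $P$ lags, identity noise covariance, $s$ nonzero coefficients per equation, bounded absolute row and column sums, and transfer function bounded by $\kappa$. Assume $s^2\kappa^2\log(JP)\le cT$. If $Rs\kappa\le cT$, then for every basis all coefficients can be estimated within $C\sqrt{\log(JP)/T}$, as if there were no trend. If $Rs\kappa\ge CT\min(s,\log^2T)$, with $s\ge4$, $\kappa\ge C$ and $J,P\ge C\sqrt T\log^4T$, then for a suitable Fourier basis every estimator has worst-case error at least $cR/T$. In that case no procedure can tell whether a variable with a coefficient of this size is present.

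*Keywords*: Vector Auto Regression, Detrending, Incidental Parameters, Variable Selection, Minimax Lower Bound

*JEL classification*: C13, C14, C32

## 1 Introduction

Macroeconomic panels contain many series and few observations, and most of the series are not stationary. Song and Bickel (2011) address the first difficulty by selecting variables and lags together, and state an oracle property for the stationary case. For the second, their concluding section proposes the model
$$Y_t=\Gamma Z_t+B_1Y_{t-1}+\dots+B_PY_{t-P}+U_t,\tag{1}$$
where $Z_t$ collects $R$ Fourier and piecewise polynomial functions of time. They leave its analysis open. A rich basis protects against a misspecified trend, so one would like to know how large $R$ can be before estimation and selection deteriorate.

For least squares the obstacle is familiar. Removing the trend mixes future shocks into the regressors. This can produce a bias of order $R/T$ even when the relevant lags are known (Nickell, 1981). A biased estimator does not imply a lack of information, however. In panel autoregressions of fixed order, the bias can be avoided by moment conditions on residuals (Ahn and Schmidt, 1995) or by recentring the score (Dhaene and Jochmans, 2016).

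The closest work is Mikusheva and Sølvsten (2023). They correct the bias with a number of regressors proportional to $T$, when feedback lasts finitely many periods, and note an extension to quickly decaying feedback. They require fewer regressors than observations. The theory of sparse vector auto regressions allows $JP\gg T$ but has no growing deterministic component (Basu and Michailidis, 2015; Han, Lu and Liu, 2015; Kock and Callot, 2015). To our knowledge, neither literature identifies the point at which correction becomes impossible.

This article locates that point at
$$R\,s\,\kappa\asymp T,$$
up to a factor $\log^2T$ and under the conditions listed in the abstract. Here $s$ is the sparsity of an equation and $\kappa$ measures temporal dependence. There are three contributions.

*First*, above the threshold we construct two sparse systems that have different relevant variables but almost the same distribution. They differ by order $R/T$ in one coefficient. This happens even when the number $R+s$ of parameters per equation is a vanishing fraction of $T$.

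*Second*, below the threshold the bias can be removed for every basis, with no restriction on $\Gamma$. The minimax error therefore jumps at the threshold, in general by a power of $T$.

*Third*, for Fourier, polynomial or suitably bounded trends, the optimal rate below the threshold is attained by solving about $\log_2T$ convex programs.

Section 2 gives the model and the estimates, and Section 3 states the results. Section 4 discusses what remains open. The appendix contains the proofs.

## 2 The Extended Model and Its Estimation

### 2.1 The Model

We observe $Y_t\in\mathbb R^J$ for $1-P\le t\le T$, and (1) holds for $1\le t\le T$. The $U_t$ are independent $N(0,I_J)$. The vectors $Z_t\in\mathbb R^R$ are known and nonrandom, and $\Gamma$ is unknown and unrestricted.

We write $Y_t=m_t+W_t$, where $W$ is the stationary causal solution with $\Gamma=0$. The *trend* $m$ is any nonrandom solution of (1) with the noise deleted.

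Throughout, $J\ge2$, $1\le R,P\le T/2$ and $\ell=\log(JP)$. The letters $c,C$ denote positive absolute constants that may change from place to place. In hypotheses, $c$ is small enough and $C$ is large enough. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry.

Let $A(z)=\sum_{q=0}^PA_qz^q=I-\sum_{p=1}^PB_pz^p$, and let $\beta_i\in\mathbb R^{JP}$ be the $i$th row of $B=(B_1,\dots,B_P)$. The class $\mathcal B(s,\kappa)$ is defined by three conditions.

- **A1** Each $\beta_i$ has at most $s$ nonzero entries.
- **A2** $\sum_{p,j}|B_{p,ij}|\le3$ for each $i$, and $\sum_{p,i}|B_{p,ij}|\le3$ for each $j$.
- **A3** $A(z)$ is invertible and $\|A(z)^{-1}\|\le\kappa$ for $|z|\le1$.

Condition A3 is the spectral measure of dependence used by Basu and Michailidis (2015), and it forces $\kappa\ge1$. A variable may enter any number of equations. Our upper bounds assume
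$$s^2\kappa^2\ell\le cT.\tag{2}$$
This says that the threshold $T/(s\kappa)$ lies beyond $\sqrt{T\ell}$, where a bias of $R/T$ begins to matter.

### 2.2 A Convex Set of Estimates

Let $y_i=(Y_{ti})_{t=1}^T$ and let $X$ be the $T\times JP$ matrix of lags. Let $\Pi$ be an orthogonal projection of rank $R$ whose range contains the basis functions, and put $M=I-\Pi$. Let $S$ be the $T\times T$ lag matrix, with ones just below the diagonal, and put $S_{pq}=S^p(S^\top)^q$.

A candidate $\tilde B$ has residuals $r_i=M(y_i-X\tilde\beta_i)$. At the true $B$ these are projected white noises, whose second moments are known exactly. Put $\tau=C\sqrt{T\ell}$. Define $\mathcal F$ as the set of $\tilde B$ with $\max_i\|\tilde\beta_i\|_1\le3$ and
$$\|r_i\|^2+\|r_j\|^2-2(T-R)+\big|r_i^\top S_{pq}r_j-\mathbf 1_{i=j}\operatorname{tr}(MS_{pq})\big|\le\tau\tag{3}$$
for all $i,j$ and all $0\le p,q\le P$.

A constraint on residual correlations alone would not be convex. Adding the sums of squares repairs this, because $\|x\|^2+\|y\|^2\pm x^\top S_{pq}y$ is a nonnegative quadratic form. Hence $\mathcal F$ is convex. Any point of $\mathcal F$ satisfying A1 is called a *sparse feasible estimate*.

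### 2.3 Algorithm

To avoid a search over supports we alternate projection with hard thresholding, in the spirit of Blumensath and Davies (2009). Start from $B^{(0)}=0$ and repeat the following steps $\lceil\log_2T\rceil$ times.

1. Choose $\tilde B\in\mathcal F$ minimizing $\max_i\|\tilde\beta_i-\beta_i^{(k)}\|_1$.
2. Obtain $B^{(k+1)}$ by keeping the $s$ entries of largest modulus in each row of $\tilde B$.

Step 1 is a convex quadratically constrained program of size polynomial in $J,P,T$. The output is called the *iterated estimate*. Both estimates use $s$, but neither uses $\kappa$. If an estimate is undefined, we set it to zero.

## 3 Estimates' Properties

We first give the lower bound, which applies to every method. We then show that the estimates above match it up to logarithmic factors.

### 3.1 Do Trends Matter?

**THEOREM 3.1** *Let $T\ge C$, $R\ge\sqrt T$, $s\ge4$, $\kappa\ge C$ and $\min(J,P)\ge C(T/R)\log^4T$. Suppose that*
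$$Rs\kappa\ge CT\min(s,\log^2T).\tag{4}$$
*Then there are a basis of at most $R$ sines and cosines, arrays $B,B'\in\mathcal B(s,\kappa)$, and a prior on the trend for each array, such that:*

*(a) the two resulting distributions of the data are within $1/T$ in total variation;*

*(b) for some $i\ne j$ and some $p$, $|B_{p,ij}|\ge cR/T$, whereas $B'_{q,ij}=0$ for all $q$.*

*Alternatively, $B'$ can be chosen with the same support as $B$ and with $B'_{p,ij}=-B_{p,ij}$. If $Rs\ge CT\log^2T$, the frequencies can be taken to be all multiples of $\pi/(2T)$ below a cutoff.*

Any test of whether variable $j$ enters equation $i$ therefore has worst-case error probabilities summing to at least $1-1/T$. By the alternative form, even an oracle that knows all relevant variables and lags cannot determine the sign of the coefficient.

It is classical that removing a band of frequencies hides the part of a distributed lag that acts in that band (Engle, 1974; Sims, 1974). A filter with $s$ terms can concentrate in a band of relative width about $1/s$, and no less (Donoho and Stark, 1989). This explains the product $Rs$.

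The factor $\kappa$ needs a different mechanism. When $s=4$, the link from $j$ to $i$ in our example is a single lag, so it acts equally at all frequencies. Outside a few narrow bands, its effect on the cross spectrum is cancelled by feedback from $i$ to $j$. The cancellation requires each of the two variables to have long and persistent dynamics of its own. A binary tree of auxiliary series supplies these dynamics while keeping every equation sparse.

### 3.2 Estimation and Selection

**THEOREM 3.2** *Assume (2). For every basis, every trend and every $B\in\mathcal B(s,\kappa)$, the following holds with probability at least $1-(JP)^{-2}$. A sparse feasible estimate exists, and the error $\epsilon=\|\hat B-B\|_{\max}$ of each one satisfies*
$$\epsilon\le C\sqrt{\frac\ell T}+C\frac RT\log\big\{1+\kappa\min(2s\epsilon,6)\big\}.\tag{5}$$
*In particular, $\epsilon\le C\sqrt{\ell/T}+C(R/T)\log(2\kappa)$. If $Rs\kappa\le cT$, then $\epsilon\le C\sqrt{\ell/T}$.*

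The threshold is visible in (5). As a function of $\epsilon$, the last term has slope of order $Rs\kappa/T$ at zero. When this slope is small, the term is absorbed by the left side.

For the iterated estimate we need one more condition:
$$\|M\,\mathrm EX_k\|^2\le\kappa^2T\quad\text{for every column }X_k\text{ of }X.\tag{6}$$
The left side is zero when the trend lies in the span of the basis and that span is shift invariant. This covers sine and cosine pairs, polynomials up to a given degree, and the example of Theorem 3.1. For an arbitrary basis, (6) holds if all $|m_{tj}|\le\kappa$.

**THEOREM 3.3** *Let $B\in\mathcal B(s,\kappa)$, and assume (2), (6) and $Rs\kappa\le cT$. With probability at least $1-(JP)^{-2}$, the iterated estimate satisfies $\|\hat B-B\|_{\max}\le C\sqrt{\ell/T}$.*

Below the threshold, discarding the estimated entries of modulus at most $C\sqrt{\ell/T}$ removes every irrelevant variable and lag. It retains every coefficient whose modulus exceeds twice that level.

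### 3.3 The Threshold

For a given basis, consider the infimum of those $\epsilon$ for which some estimator has $\mathrm P(\|\hat B-B\|_{\max}>\epsilon)\le1/4$ for all $B\in\mathcal B(s,\kappa)$ and all trends. Let $\epsilon^*$ be the supremum of this quantity over bases of size $R$.

**COROLLARY 3.4** *Assume (2), $T\ge C$, $s\ge4$, $\kappa\ge C$ and $\min(J,P)\ge C\sqrt T\log^4T$. Then*
$$c\sqrt{\ell/T}\le\epsilon^*\le C\sqrt{\ell/T}\qquad\text{if }Rs\kappa\le cT,$$
$$c\,\frac RT\le\epsilon^*\le C\,\frac RT\log\kappa\qquad\text{if }Rs\kappa\ge CT\min(s,\log^2T).$$

For fixed $s$, the threshold is located up to a constant. For bounded $\kappa$, the rates on both sides are exact up to constants.

As an illustration, take $J=P=T^{3/4}$, $s=T^a$, $\kappa=T^b$ and $R=T^r$, with $a,b>0$ and $a+b<1/2$. Up to logarithms, $\epsilon^*$ is $T^{-1/2}$ for $r<1-a-b$ and $T^{r-1}$ for $1-a-b<r<1$. At the boundary it jumps by the factor $T^{1/2-a-b}$.

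## 4 Concluding Remarks and Discussions

The extension proposed by Song and Bickel can carry far more than $\sqrt T$ basis functions, provided that least squares is replaced. Uniformly over bases and over our class, it cannot carry much more than $T/(s\kappa)$ without losing the stationary rate. The result also gives a precise sense in which dependence matters. Under (2), $\kappa$ does not affect the optimal entrywise rate below the threshold, but it reduces the admissible number of basis functions in proportion.

Two logarithmic gaps remain: $\min(s,\log^2T)$ in the location of the threshold, and $\log\kappa$ in the rate above it. The lower bound concerns a least favourable basis, and a particular basis may be easier. The example also contains very small nonzero coefficients, so it does not settle selection when all nonzero coefficients are assumed large. The upper bounds use Gaussian noise with known covariance, and they give rates but no limiting distributions.

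## 5 Appendix

### Proof of Theorem 3.1

*Step 1: a kernel and two scales.* We use the infinite product of Ingham (1934). Let $\varphi$ be the probability density proportional to $\prod_{j\ge1}\operatorname{sinc}^2\{x/(4j^2)\}$, where $\operatorname{sinc}x=(\sin x)/x$. It is even and positive at zero. The factors with $j\le\sqrt{|x|/8}$ are at most $1/4$, so $\varphi(x)\le Ce^{-c\sqrt{|x|}}$. Its Fourier transform $\hat\varphi$ vanishes outside $(-1,1)$, because $\sum_j1/(2j^2)<1$.

By Poisson summation, for every integer $d\ge1$,
$$\sum_{k\in\mathbb Z}d^{-1}\varphi(k/d)e^{\mathrm ik\theta}=\hat\varphi(d\theta),\qquad|\theta|\le\pi.\tag{7}$$
Choose $L=\lceil C\log^2T\rceil$ so that the terms with $|k|\ge dL$ have total modulus at most $T^{-6}$, for every $d$.

Now fix
$$x=8T/R,\quad d=\max\{1,\lfloor\min(x,s/(4L))\rfloor\},\quad n=\lceil x/d\rceil,\quad N=2dL,\quad K=nL.$$
Then
$$x\le dn\le2x\le16\sqrt T,\qquad n\le4\max\{1,\,x\min(1,4L/s)\}.\tag{8}$$
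By (4) and $\kappa\ge C$, we may assume that $\kappa/n$ exceeds any given absolute constant.

*Step 2: two scalar filters.* Put $\phi(z)=1$ if $d=1$, and $\phi(z)=\sum_{|k|<dL}d^{-1}\varphi(k/d)z^k$ otherwise. Its coefficients are nonnegative and sum to at most one. It is real on the unit circle, and $|\phi(e^{\mathrm i\theta})|\le T^{-6}$ for $\pi/d<|\theta|\le\pi$.

For $1\le k\le K$ define
$$g_k=\frac1{\max(k,k^2/n)},\qquad f_k=\frac{4\eta}n\varphi\Big(\frac{2k-1}n\Big),\qquad F(z)=\sum_{k=1}^Kf_kz^{2k-1}.$$
The decay of $\varphi$ gives $\sum f_k/g_k\le C\eta n$. Choose $\eta=c/n\le1/n$ so that
$$\sum_k(2k-1)f_k\le\sum_k2f_k/g_k\le1.\tag{9}$$
Apply (7), with $n$ in place of $d$, at $\omega$ and at $\omega+\pi$ modulo $2\pi$, and subtract. This gives
$$|\operatorname{Re}F(e^{\mathrm i\omega})-\eta\hat\varphi(n\omega)|\le2\eta T^{-6},\qquad|\omega|\le\pi/2.\tag{10}$$

Let $\psi(z)=1-z^2+zF(z)$. We claim that $|\psi|\ge\eta/4$ on the closed unit disc. Consider the curve
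$$e^{-\mathrm i\omega}\psi(e^{\mathrm i\omega})=-2\mathrm i\sin\omega+F(e^{\mathrm i\omega}).$$
By (9), $|\operatorname{Im}F|\le|\sin\omega|$. So the imaginary part of the curve has the sign of $-\sin\omega$ and modulus at least $|\sin\omega|$. This modulus exceeds $\eta/4$ unless $\omega$ is within $\eta/2$ of $\pi\mathbb Z$. In that case (9), (10) and the oddness of $F$ give $|\operatorname{Re}F|\ge F(1)-\eta/2\ge\eta/4$.

The curve runs from $F(1)>0$ through the lower half plane to $-F(1)$, and returns through the upper half plane. Its winding number is $-1$, so $\psi$ has no zero in the disc. The minimum modulus principle proves the claim.

Define
$$a(z)=\psi(z^N)=1+\sum_{k=1}^Ka_kz^{2kN},\qquad b(z)=\frac\eta{16}z^N\phi(z).$$
Here $a_1=f_1-1$ and $a_k=f_k$ for $k\ge2$. Thus $|a_k|/g_k\le1$ and $\sum|a_k|/g_k\le2$. At $z=e^{\mathrm i\theta}$ we have
$$\operatorname{Re}(a\bar b)=\frac\eta{16}\,\phi(e^{\mathrm i\theta})\operatorname{Re}F(e^{\mathrm iN\theta}).$$
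It follows that
$$|\operatorname{Re}(a\bar b)|\le\eta^2T^{-6}\quad\text{outside}\quad\Omega=\{\theta:\ |\theta|\le\pi/d,\ \operatorname{dist}(N\theta,\pi\mathbb Z)\le1/n\}.\tag{11}$$

*Step 3: spreading the terms of $a$ over a tree.* The polynomial $a$ may have far more than $s$ terms, so we give each term its own equation. Regard $\{1,\dots,K\}$ as a binary tree in which $k\ge2$ has parent $\lfloor k/2\rfloor$. Node $k$ has depth $h_k=\lfloor\log_2k\rfloor\le L$.

Let $D$ be the $K\times K$ matrix whose only nonzero entries are
$$D_{\lfloor k/2\rfloor,k}=g_k/g_{\lfloor k/2\rfloor}\le1/2,\qquad2\le k\le K.$$
Its row sums are at most $1$ and its column sums at most $1/2$, so $\|D\|\le2^{-1/2}$. Define columns $u,v$ and a row $w$ by
$$u_k=a_kg_k^{-1}z^{2kN-h_k},\qquad v_k=g_kz^{-h_k}b(z),\qquad w_k=g_kz^{h_k}.$$
The entries of $u$ and $v$ are polynomials of degree at most $2KN$ that vanish at zero. With $\iota$ the first unit vector, put
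$$\Phi=I-zD+u\iota^\top,\qquad\Psi=v\iota^\top.$$
By construction $w(I-zD)=\iota^\top$ and $1+wu=a$, so $w\Phi=a\iota^\top$. On the unit circle $v^*=\bar bw$. This gives the cancellation on which the example rests:
$$\Phi^*\Psi+\Psi^*\Phi=2\operatorname{Re}(a\bar b)\,\iota\iota^\top,\qquad|z|=1.\tag{12}$$

Let $\sigma=\sum g_k^2\le2$. The Sherman–Morrison formula gives
$$(\Phi\pm\Psi)^{-1}=(I-zD)^{-1}\Big\{I-\frac{(u\pm v)w}{a\pm\sigma b}\Big\}.$$
On the unit disc, $|a\pm\sigma b|\ge\eta/8$. Put $\gamma=c/(KN)$, so that $|z|^{2KN}\le2$ for $|z|\le1+\gamma$. On this larger disc, $(I-zD)^{-1}$, $u$, $v$ and $w$ have bounded norms. Also $|a'|+|b'|\le CN$ there, because $\sum k|a_k|\le2$. Hence $|a\pm\sigma b|\ge\eta/16$ on the larger disc, and
$$\|(\Phi\pm\Psi)^{-1}\|\le Cn,\qquad|z|\le1+\gamma.\tag{13}$$

*Step 4: the two systems.* Let $Q$ and $Q'$ be the matrices of the permutations $(12)(34)$ and $(13)(24)$. For the alternative form of the theorem take $Q'=-Q$ instead. Define $B$ and $B'$ through
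$$A=I_4\otimes\Phi+Q\otimes\Psi,\qquad A'=I_4\otimes\Phi+Q'\otimes\Psi.$$
By (8) and the hypotheses, $4K\le J$ and $2KN\le P$. Any remaining series are independent white noises in both systems, and we ignore them. We check the three conditions.

- A1: an equation has at most $4$ coefficients if $d=1$, and at most $2dL+2\le s$ otherwise.
- A2: row sums are at most $2+\eta/16$. The column sum of a root is at most $2+(\eta/16)\sum g_k\le3$, since $\sum g_k\le2+\log n$. Other column sums are at most $1/2$.
- A3: $Q$ and $Q'$ are symmetric with square $I$. So $A$ and $A'$ are orthogonally similar to direct sums of blocks $\Phi\pm\Psi$, and (13) applies with $Cn\le\kappa$.

Let $i$ and $j$ be the roots of the first two trees. Then $A_{ij}=b$, whose coefficient at lag $N$ is at least $c\eta/d\ge cR/T$. The corresponding entry of $A'$ is $0$, or $-b$ in the alternative form. This proves (b).

*Step 5: hiding the difference in the trend.* Let $G(\theta)=(A^*A)^{-1}-(A'^*A')^{-1}$ at $z=e^{\mathrm i\theta}$. The autocovariances of the two stationary processes differ at lag $h$ by
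$$\hat G(h)=\frac1{2\pi}\int_{-\pi}^{\pi} G(\theta)e^{-\mathrm ih\theta}\,d\theta.$$
By (12), $A^*A-A'^*A'=2\operatorname{Re}(a\bar b)\,(Q-Q')\otimes\iota\iota^\top$. Therefore (8), (11) and (13) give
$$\|G\|\le Cn^4\eta^2T^{-6}\le CT^{-5}\quad\text{outside }\Omega.$$
Cauchy's estimates and (13) give $\|\hat G(h)\|\le Cn^2\gamma^{-1}(1+\gamma)^{-|h|}$. Since $\gamma^{-1}\le C\sqrt TL^2$, we obtain $\sum_{|h|\ge2T}\|\hat G(h)\|\le T^{-5}$.

Take the $4T$ grid points $\theta_k=\pi k/(2T)$ on the circle. The grid average of $G(\theta)e^{-\mathrm ih\theta}$ equals $\sum_{l\in\mathbb Z}\hat G(h+4Tl)$. Consequently
$$\Big\|\hat G(h)-\frac1{4T}\sum_{\theta_k\in\Omega}G(\theta_k)e^{-\mathrm ih\theta_k}\Big\|\le CT^{-5},\qquad|h|\le2T.\tag{14}$$

The symmetric set $\Omega$ is covered by $4L+1$ intervals of length $1/(dnL)$. It thus contains at most $4T/(dn)+5L\le R$ grid points. Their sines and cosines span a space of dimension at most $R$, and these functions form our basis. If $Rs\ge32TL$, then $d=\lfloor x\rfloor$, and the whole interval $[-\pi/d,\pi/d]$ contains at most $4T/d+1\le R$ grid points. This gives the last assertion of the theorem.

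As priors, take centred stationary Gaussian trends, independent of the noise. Their spectral masses at the points $\theta_k\in\Omega$ are
$$\frac{\|G(\theta_k)\|I}{4T}\ \text{ under }B,\qquad\frac{\|G(\theta_k)\|I+G(\theta_k)}{4T}\ \text{ under }B'.$$
These matrices are positive semidefinite, and are complex conjugates at opposite frequencies. They define real processes with paths in the span of the basis. That span is shift invariant, so every path is an admissible trend.

The data are now centred Gaussian vectors of dimension $4K(T+P)\le T^2$. By (14), their covariance matrices differ by at most $CT^{-3}$ in Frobenius norm. Both covariances dominate $I/16$, because A2 gives $\|A\|,\|A'\|\le4$ on the circle. The Kullback–Leibler divergence is therefore at most $CT^{-6}$, and Pinsker's inequality proves (a). $\square$

### Preliminaries for the Upper Bounds

We use the Hanson–Wright inequality (see Rudelson and Vershynin, 2013). For a standard normal vector $g$ and a square matrix $V$,
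$$\mathrm P\big\{|g^\top Vg-\operatorname{tr}V|>C(\|V\|_F\sqrt t+\|V\|t)\big\}\le2e^{-t}.$$
Suppose that $x,y$ are jointly Gaussian, with $\mathrm Ey=0$, $\operatorname{Cov}(y)\preceq I$ and $\operatorname{Cov}(x)\preceq\sigma^2I$. Write them as affine functions of $g$, and bound the linear terms by the normal tail. Then each of the following holds with probability at least $1-4e^{-t}$:
$$|x^\top y-\mathrm Ex^\top y|\le C\big(\sqrt{t\,\mathrm E\|x\|^2}+\sigma t\big),\qquad\big|\|x\|^2-\mathrm E\|x\|^2\big|\le C\sigma\big(\sqrt{t\,\mathrm E\|x\|^2}+\sigma t\big).\tag{15}$$

From now on, $u_j=(U_{tj})_{t=1}^T$ and $\xi_j=Mu_j$. Let $\mathcal A$ be the event that
$$|\xi_i^\top S_{pq}\xi_j-\mathbf 1_{i=j}\operatorname{tr}(MS_{pq})|\le\tau/3\quad\text{for all }i,j,p,q.$$
By (2), (15) and a union bound, $\mathrm P(\mathcal A^c)\le(JP)^{-2}/2$. On $\mathcal A$ we have $B\in\mathcal F$.

For a candidate $\tilde B$, let $\Delta=B-\tilde B$, with rows $\Delta_i$ and lag polynomial $\Delta(z)$. Put
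$$\epsilon=\|\Delta\|_{\max},\qquad\delta=\max_i\|\Delta_i\|_1,\qquad e_i=MX\Delta_i,$$
so that $r_i=\xi_i+e_i$.

Let $H_{ij}$ be the matrix obtained by substituting $S$ in the power series $\{\Delta(z)A(z)^{-1}\}_{ij}$. It is a strictly lower triangular Toeplitz matrix, and $\|H_{ij}\|\le\kappa\delta$. With $\langle\cdot,\cdot\rangle$ the Frobenius inner product, define
$$\alpha_{ij}^{pq}=e_i^\top S_{pq}\xi_j,\qquad\nu_{ij}^{pq}=\langle MH_{ij},S_{pq}\rangle=\operatorname{tr}(MH_{ij}S_{qp}).$$

Expectations below are taken with $\Delta$ held fixed. The vector $X\Delta_i$ equals $\sum_jH_{ij}u_j$ plus a vector independent of $U_1,\dots,U_T$. Hence
$$\mathrm E\alpha_{ij}^{pq}=\nu_{ij}^{pq}-\langle MH_{ij}\Pi,S_{pq}\rangle,\qquad\|MH_{ij}\|_F^2\le\mathrm E\|e_i\|^2.\tag{16}$$
Finally, let
$$\Xi=\max_{i,j,p,q}|\alpha_{ij}^{pq}-\nu_{ij}^{pq}|+\max_{i,j,\;q\ge p}|\nu_{ij}^{pq}|.$$
For $q\ge p$, the matrix $H_{ij}S_{qp}$ is strictly lower triangular. So the second maximum would vanish without detrending.

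**LEMMA 5.1** *On $\mathcal A$, every $\tilde B\in\mathcal F$ satisfies*
$$\max_i\|e_i\|^2\le2\tau+4\Xi,\qquad T\epsilon\le16\tau+48\Xi+2R\delta.$$

*Proof.* For $q\ge p$ we have $|\alpha_{ij}^{pq}|\le\Xi$. In particular $|e_i^\top\xi_i|\le\Xi$. Substitute $r_i=\xi_i+e_i$ in (3), and use $|e_i^\top S_{pq}e_j|\le(\|e_i\|^2+\|e_j\|^2)/2$. This gives
$$\tfrac12(\|e_i\|^2+\|e_j\|^2)+|\alpha_{ij}^{pq}+\alpha_{ji}^{qp}|\le2\tau+4\Xi.$$
Taking $i=j$ proves the first claim. One of the two $\alpha$ terms is at most $\Xi$ in modulus. Hence every $|\alpha|$ is at most $2\tau+5\Xi$, and every $|\nu|$ is at most $2\tau+6\Xi$.

Since $\sum_jH_{ij}A_{jl}(S)=\Delta_{il}(S)$, for $1\le p\le P$ we have
$$\sum_{j,q}A_{q,jl}\,\nu_{ij}^{pq}=\langle M\Delta_{il}(S),S^p\rangle=(T-p)\Delta_{p,il}-\langle\Pi\Delta_{il}(S),S^p\rangle.$$
By A2, the left side is at most $4(2\tau+6\Xi)$ in modulus. The last inner product is at most $R\delta$ in modulus, and $T-p\ge T/2$. $\square$

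**LEMMA 5.2** *Let $0<\vartheta\le1$. If $V$ is strictly lower triangular, then*
$$|\operatorname{tr}(MV)|\le\tfrac\vartheta2\|MV\|_F^2+\tfrac R\vartheta\log(1+\|V\|).$$
*If $V$ is any matrix of rank at most $R$, its nuclear norm is at most $\tfrac\vartheta2\|V\|_F^2+\tfrac R\vartheta\log(1+\|V\|)$.*

*Proof.* In the first case, $(I+V)(I+V)^\top$ has determinant one and eigenvalues at most $(1+\|V\|)^2$. Let $\Sigma$ be its compression to the range of $M$. By interlacing, $\det\Sigma\ge(1+\|V\|)^{-2R}$. On the other hand,
$$\log\det\Sigma\le\operatorname{tr}(\Sigma-I)=2\operatorname{tr}(MV)+\|MV\|_F^2.$$
Apply these two inequalities to $\pm\vartheta V$.

In the second case, apply $x\le x^2/2+\log(1+x)$ to the singular values of $\vartheta V$. $\square$

### Proof of Theorem 3.2

Define a Euclidean norm on $\mathbb R^{JP}$ by
$$\|v\|_\circ^2=\mathrm E\|MXv\|^2+C_1\kappa^2s^2\ell\,\|v\|^2.$$
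Suppose that $v$ has at most $2s$ nonzero entries. The covariance of $Xv$ is Toeplitz, with symbol at most $\kappa^2\|v\|_1^2\le2s\kappa^2\|v\|^2=:\sigma^2$.

Apply (15) with $x=MXv$, $y=S_{pq}\xi_j$ and $t=C_2s\ell$. Here $\sigma^2t\le(2C_2/C_1)\|v\|_\circ^2$. If $C_1$ is large relative to $C_2$, the two deviations are at most $C\sqrt{s\ell}\,\|v\|_\circ$ and $\|v\|_\circ^2/4$.

In each coordinate subspace of dimension $\min(2s,JP)$, take a $1/4$-net of the $\|\cdot\|_\circ$ unit sphere with at most $9^{2s}$ points. The supremum of the modulus of a linear or quadratic form on the sphere is at most twice its maximum on the net. There are at most $e^{Cs\ell}$ choices of subspace, net point and $(j,p,q)$. So for $C_2$ large, with probability at least $1-(JP)^{-2}/2$, all candidates satisfying A1 obey
$$|\alpha_{ij}^{pq}-\mathrm E\alpha_{ij}^{pq}|\le C\sqrt{s\ell}\,\|\Delta_i\|_\circ,\qquad\big|\|e_i\|^2-\mathrm E\|e_i\|^2\big|\le\tfrac12\|\Delta_i\|_\circ^2.\tag{17}$$

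Work on this event and on $\mathcal A$. Then $B$ itself is sparse and feasible. Take any sparse feasible estimate and put $\mathcal E=\max_i\|\Delta_i\|_\circ$. We have $\delta\le\min(2s\epsilon,6)$ and $\|\Delta_i\|^2\le6\epsilon$. By (17) and Lemma 5.1,
$$\mathcal E^2\le2\max_i\|e_i\|^2+C\kappa^2s^2\ell\epsilon\le4\tau+8\Xi+C\kappa^2s^2\ell\epsilon.\tag{18}$$

Apply Lemma 5.2 with $\vartheta=1/32$, first to $H_{ij}S_{qp}$ for $q\ge p$ and then to $MH_{ij}\Pi$. Together with (16) and (17), this yields
$$\Xi\le C\sqrt{s\ell}\,\mathcal E+\frac{\mathcal E^2}{32}+64R\log(1+\kappa\delta)\le\frac{\mathcal E^2}{16}+Cs\ell+64R\log(1+\kappa\delta).$$
Insert (18), absorb $\Xi/2$, and use the second claim of Lemma 5.1. Since $\delta\le C\log(1+\kappa\delta)$ for $\delta\le6$, we obtain
$$T\epsilon\le C\big\{\tau+s\ell+\kappa^2s^2\ell\epsilon+R\log(1+\kappa\delta)\big\}.$$
By (2), $s\ell\le\sqrt{T\ell}$, and the third term can be absorbed on the left. This proves (5). The last assertion of the theorem follows from $\log(1+2s\kappa\epsilon)\le2s\kappa\epsilon$. $\square$

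### Proof of Theorem 3.3

By (6) and A3, each $MX_k$ has $\mathrm E\|MX_k\|^2\le2\kappa^2T$ and covariance at most $\kappa^2I$. Apply (15) to each column with $t=C\ell$, and use linearity in $\Delta_i$. With probability at least $1-(JP)^{-2}/2$, every candidate satisfies
$$|\alpha_{ij}^{pq}-\mathrm E\alpha_{ij}^{pq}|\le C\kappa\sqrt{T\ell}\,\delta.$$
By (16), $|\mathrm E\alpha_{ij}^{pq}-\nu_{ij}^{pq}|\le R\kappa\delta$. For $q\ge p$ we also have $|\nu_{ij}^{pq}|=|\operatorname{tr}(\Pi H_{ij}S_{qp})|\le R\kappa\delta$. On $\mathcal A$, Lemma 5.1 and the hypotheses now give, for every $\tilde B\in\mathcal F$,
$$\epsilon\le\frac{16\tau}T+\frac{C\kappa(R+\sqrt{T\ell})}T\,\delta\le\frac{16\tau}T+\frac\delta{16s}.\tag{19}$$

Let $\delta_k=\max_i\|\beta_i^{(k)}-\beta_i\|_1$, so that $\delta_0\le3$. Since $B\in\mathcal F$, the point chosen in Step 1 has $\delta\le2\delta_k$. At most $s$ entries in each of its rows exceed $\epsilon$ in modulus. Step 2 therefore changes no entry by more than $\epsilon$. Hence
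$$\|B^{(k+1)}-B\|_{\max}\le2\epsilon,\qquad\delta_{k+1}\le4s\epsilon\le64s\tau/T+\delta_k/2.$$
It follows that $\delta_k\le128s\tau/T+3\cdot2^{-k}$. Applying (19) in the last round bounds the final error by $(64\tau+2)/T$. $\square$

### Proof of Corollary 3.4

In the second regime, (2) implies $R\ge\sqrt{T\ell}$. Both upper bounds therefore follow from Theorem 3.2.

Theorem 3.1 also applies in the second regime. An estimator with error below $|B_{p,ij}|/2$ with probability $3/4$ would distinguish the two mixtures with total error at most $1/2$. This contradicts (a), and proves the second lower bound.

The first lower bound is a standard application of Fano's inequality (Tsybakov, 2009). Take $m=0$, and consider the $J(J-1)P$ arrays with a single nonzero coefficient, off the diagonal and equal to $\beta=c\sqrt{\ell/T}$. They belong to $\mathcal B(s,\kappa)$ and are $\beta$ apart. Each has divergence at most $(T+P)\beta^2/2$ from white noise. Any rule for identifying the array thus errs with average probability at least
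$$1-\frac{T\beta^2+\log2}{\log\{J(J-1)P\}}>\frac14.\qquad\square$$
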